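# Mining All Frequent Episodes from Event Sequences with Polynomial Delay

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we consider episodes of arbitrary shape, that is, finite labeled strict partial orders, in event sequences that may contain simultaneous events. Deciding whether one such episode occurs is NP-complete. We show that the frequency of an episode with $n$ vertices can nevertheless be computed in polynomial time from tables attached to at most $n$ of its proper subepisodes. Then, we design the deterministic algorithm FreqAll, which lists *all frequent episodes up to isomorphism with polynomial delay*, in order of nonincreasing frequency. Its memory grows with the number of outputs. The result extends to every polynomial-time decidable class of episodes closed under subgraphs of Hasse diagrams. Finally, we show that this extension fails, unless P = NP, when event sequences are replaced by arbitrary parallel-free partial orders.

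## 1 Introduction

Finding the patterns that recur in a record of timed events is a basic problem of data mining. In the formulation of Mannila *et al.* [12], a pattern is an *episode*, a partial order whose elements are labeled by event types. The task is to list the episodes that occur in sufficiently many windows of an *event sequence*. They gave algorithms for the two extreme cases, *serial* and *parallel* episodes.

Later work has enlarged the tractable class one shape at a time. Katoh and Hirata [10] introduced *elliptic* episodes, in which several serial episodes run between a common source and sink. They obtain the occurrences of an elliptic episode by intersecting those of serial episodes. This requires the episode to be *parallel-free*, meaning that any two vertices with the same label are comparable. They subsequently proved that this condition characterizes constructibility from serial episodes [11]. Katoh, Arimura and Hirata gave algorithms with polynomial delay and polynomial space for diamond [7], bipartite [8] and $k$-partite [9] episodes. The injective episodes of Achar *et al.* [1] and the strict episodes of Tatti and Cule [16] are parallel-free as well.

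There is a reason for this common restriction. Tatti and Cule [15] showed that testing the occurrence of a general episode is NP-complete. The test is already NP-complete for elliptic episodes whose branches may share event types, since it then contains the shuffle problem [17]. The miner in [15] handles general episodes, but it maintains sets of instances that can be exponentially large for a single episode. To our knowledge, no polynomial-delay algorithm has been known for the original task of [12].

In this paper, we give such an algorithm. The key is to construct an episode from a few of its own subepisodes, in place of its serial episodes. We attach a table of polynomial size to each episode, and show that the table of an episode with $n$ vertices is computable in polynomial time from the tables of at most $n$ proper subepisodes (Theorem 1). Subepisodes of a frequent episode are frequent, so a mining algorithm has these tables at hand.

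The main difficulty comes from simultaneous events. Exponentially many sets of maximal vertices can be matched to the last time point of a window. If we remove these vertices one by one, then we must remember which events have been used and which vertices were maximal at the start. Episodes carrying such marks can be exponentially more numerous than the frequent episodes. We avoid marks altogether. Removing vertices in order of increasing height reduces the second piece of information to one integer, and the first is stored in the isolated vertices of another subepisode.

Next, we design the algorithm FreqAll. It lists the frequent episodes up to isomorphism with polynomial delay, the most frequent first, keeping every episode it finds in memory (Theorem 2). In particular, $K$ most frequent episodes are found in $K$ times polynomial time. The search can be confined to any polynomial-time decidable class closed under subgraphs of Hasse diagrams. As a consequence, we also obtain polynomial delay for elliptic episodes without the disjointness condition of [10].

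Two ideas are taken from graph mining. Horváth and Ramon [5] reused information stored for subpatterns to overcome an NP-complete matching problem. They obtained incremental polynomial time for connected subgraphs of graphs of bounded tree-width. Ramon and Nijssen [13] listed monotone graph classes up to isomorphism with polynomial delay, given an efficient membership test. Our dictionary in Lemma 4 is a version of their technique, which we prove for the order of insertion that we need. Theorem 1 is the new ingredient that replaces the membership test.

Finally, we examine two variants. If simultaneous events always have distinct types, then the class of all episodes can also be mined in polynomial space and output-polynomial time (Theorem 3). On the other hand, if a window may be any parallel-free partial order, as in the definition of constructibility in [10], then one of the classes covered by Theorem 2 has no output-polynomial algorithm unless P = NP (Theorem 4).

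## 2 Episodes as Hasse Diagrams

Let $\mathcal E$ be a finite set of *event types*. For multisets over $\mathcal E$, we write $+$ for the sum, $\subseteq$ for inclusion, and $U(a)$ for the multiplicity of $a$ in $U$.

An *event sequence* $\mathcal S$ consists of a list $\langle(E_1,t_1),\dots,(E_\ell,t_\ell)\rangle$ and integers $T_s,T_e$. Here the times are integers with $T_s\le t_1<\dots<t_\ell<T_e$, and each $E_j$ is a nonempty multiset of event types. Every copy of a type in $E_j$ is an *event* at time $t_j$, and is listed separately in the input. We assume that every type appears in $\mathcal S$.

For $1\le i\le j+1\le \ell+1$, the *segment* $\mathcal S[i,j]$ consists of the events at times $t_i,\dots,t_j$, and we put $E[i,j]=E_i+\dots+E_j$. Both are empty if $i=j+1$. For a positive integer $k$, a *$k$-window* consists of the events with times in $[t,t+k)$. There is one $k$-window for each integer $t$ with $T_s-k<t<T_e$.

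Following [10], an *episode* is an acyclic transitive digraph whose vertices are labeled by event types (an *ATL-digraph*). We put no condition on the labels. Isomorphisms preserve labels.

We always represent an episode by its *Hasse diagram*, obtained by deleting every arc implied by a longer path. **The arcs of an episode will mean the arcs of this diagram.** Two episodes are isomorphic if and only if their diagrams are. Every subgraph of the diagram of $D$ is again a Hasse diagram, which we call a *subdiagram* of $D$. We allow the empty episode $\emptyset$ as an auxiliary object, but never output it.

For a set $M$ of vertices, $lab(M)$ is the multiset of their labels, and $D-M$ is the subdiagram obtained by deleting them. We write $lab(D)$ for the multiset of all labels of $D$.

An episode $D$ *occurs* in a segment if there is a label-preserving injection from its vertices to the events of the segment such that time strictly increases along every arc. The *frequency* $\mathit{freq}(D)$ is the number of $k$-windows in which $D$ occurs. Given an integer $\sigma\ge1$, a nonempty episode is *frequent* if its frequency is at least $\sigma$.

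**Lemma 1 (Anti-monotonicity).** *If $D$ occurs in a segment, then so does every subdiagram $D'$ of $D$. Hence $\mathit{freq}(D')\ge \mathit{freq}(D)$.*

*Proof.* Restrict the injection to $D'$. □

A class of episodes is *monotone* if it is closed under isomorphism and under taking subdiagrams. Examples are all episodes, disjoint unions of serial episodes, forests, episodes of bounded height, and episodes with no arc between equal labels.

Let $L$ be the length of the input $(\mathcal S,k,\sigma)$. A frequent episode has at most $L$ vertices. An algorithm has *polynomial delay* if the time before the first output, between consecutive outputs and after the last output is polynomial in $L$. It is *output-polynomial* if its total time is polynomial in the input length and the number of outputs [6]. We use a random access machine in which a word holds an address, a time or a frequency. All words will have polynomially many bits.

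## 3 Episodes Constructible from Their Subepisodes

In this section, we define the table of an episode and prove a recurrence for it.

**Definition 1.** For an episode $D$ and $0\le j\le\ell$, let $\beta_D(j)$ be the largest $i\in\{1,\dots,j+1\}$ such that $D$ occurs in $\mathcal S[i,j]$. For a multiset $U$, let $\gamma_U(j)$ be the largest $i\in\{1,\dots,j+1\}$ such that $U\subseteq E[i,j]$. Either value is $0$ if there is no such $i$.

Thus $D$ occurs in $\mathcal S[i,j]$ if and only if $i\le\beta_D(j)$. We have $\beta_\emptyset(j)=j+1$, and $\beta_D(j)\le j$ for nonempty $D$.

The vector $\beta_D$ determines the frequency of a nonempty $D$. Put $t_{\ell+1}=\infty$. The last time point before $t+k$ is $t_j$ exactly when $t_j-k<t\le t_{j+1}-k$. In that case, $D$ occurs in the window $[t,t+k)$ exactly when $\beta_D(j)>0$ and $t\le t_{\beta_D(j)}$. Therefore

$$\mathit{freq}(D)=\sum_{j:\ \beta_D(j)>0}\max\bigl\{0,\ \min\{t_{j+1}-k,\ t_{\beta_D(j)}\}-(t_j-k)\bigr\}.\tag{1}$$

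The vectors $\gamma_U$ are easy to compute. Let $cnt_a(j)$ be the multiplicity of $a$ in $E[1,j]$. Let $pos_a(q)$ be the index of the time point of the $q$-th event of type $a$, with $pos_a(q)=0$ for $q\le0$. One scan of $\mathcal S$ builds these arrays in $O(|\mathcal E|L)$ time. For nonempty $U$,

$$\gamma_U(j)=\min_{a:\ U(a)>0}pos_a\bigl(cnt_a(j)-U(a)+1\bigr).\tag{2}$$

Let $iso(D)$ be the multiset of labels of the isolated vertices of $D$. Let $core(D)$ be the subdiagram obtained by deleting these vertices.

**Lemma 2.** *An episode $D$ occurs in $\mathcal S[i,j]$ if and only if $core(D)$ occurs there and $lab(D)\subseteq E[i,j]$.*

*Proof.* Necessity is clear. Conversely, the inclusion guarantees that any occurrence of $core(D)$ leaves enough unused events of each type for the isolated vertices. These vertices are subject to no order constraint. □

The *height* $h(v)$ of a vertex $v$ is the number of arcs on a longest path ending at $v$. A *top* is a vertex with an incoming arc and no outgoing arc. For $r\ge1$, let $T_r(D)$ be the set of tops of $D$ of height at least $r$. In particular, $T_1(D)$ is the set of all tops.

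**Definition 2.** For a top $v$ of $D$, the episode $D\star v$ is obtained by deleting all arcs entering $v$, and then deleting every vertex other than $v$ that has just become isolated.

The vertex $v$ itself stays, as do the vertices that were already isolated. They will record the events used at the current time point.

**Lemma 3.** *Let $v$ be a top of $D$ and let $r=h(v)$. Then $D\star v$ is a nonempty proper subdiagram of $D$, and the following statements hold.*

1. $iso(D\star v)=iso(D)+lab(\{v\})$.
2. $T_r(D\star v)=T_r(D)\setminus\{v\}$.
3. *For every $M\subseteq T_r(D)\setminus\{v\}$, we have $core((D\star v)-M)=core(D-(M\cup\{v\}))$.*

*Proof.* The episode $D\star v$ contains $v$ and has fewer arcs than $D$. Statement 1 follows from the definition.

For statement 2, let $w\ne v$ be a vertex of $D\star v$. A path of $D$ ending at $w$ avoids $v$, which has no outgoing arc. It also avoids the deleted vertices, since the only arc of each of them leads to $v$. Hence $w$ has the same height in both episodes. A top of $D$ other than $v$ is not adjacent to $v$, so it survives and is still a top. Conversely, a top of $D\star v$ that is not a top of $D$ has lost an arc to $v$, so its height is less than $r$. Finally, $v$ is isolated in $D\star v$ and is therefore not a top.

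In statement 3, both sides consist of the arcs of $D$ that do not enter $M\cup\{v\}$, together with their ends. □

**Definition 3.** For a nonempty episode $D$, $r\ge1$ and $1\le j\le\ell$, put

$$\alpha_D^r(j)=\max\bigl\{\beta_{core(D-M)}(j-1)\ \bigm|\ M\subseteq T_r(D),\ \ iso(D)+lab(M)\subseteq E_j\bigr\},$$

where the maximum of the empty set is $0$. If $D$ has $n$ vertices, its *table* is $(\beta_D,\alpha_D^1,\dots,\alpha_D^n)$. The table of $\emptyset$ is $\beta_\emptyset$.

Since all heights are less than $n$, we have $\alpha_D^r=\alpha_D^n$ for $r\ge n$. Isomorphic episodes have identical tables.

**Theorem 1.** *Let $D$ be an episode with $n\ge1$ vertices, and let $r\ge1$ and $1\le j\le\ell$. Put $\delta_D(j)=\beta_{core(D)}(j-1)$ if $iso(D)\subseteq E_j$, and $\delta_D(j)=0$ otherwise. Then*

$$\alpha_D^r(j)=\max\Bigl\{\delta_D(j),\ \max_{v\in T_r(D)}\alpha_{D\star v}^{h(v)}(j)\Bigr\}.\tag{3}$$

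*If $D$ has an isolated vertex, then*

$$\beta_D(j)=\min\bigl\{\beta_{core(D)}(j),\ \gamma_{lab(D)}(j)\bigr\}.\tag{4}$$

*If $D$ has no isolated vertex, then*

$$\beta_D(j)=\min\bigl\{\alpha_D^1(j),\ \gamma_{lab(D-T_1(D))}(j-1),\ \gamma_{lab(D)}(j)\bigr\}.\tag{5}$$

*Consequently, given the arrays $cnt$ and $pos$, the table and the frequency of $D$ are computable in $O(n\ell+n^2)$ time from the tables of at most $n$ proper subdiagrams. These are the episodes $D\star v$ and, if it differs from $D$, the episode $core(D)$.*

*Proof.* Consider (3). In Definition 3, the choice $M=\emptyset$ contributes $\delta_D(j)$. Let $M$ be a nonempty admissible set, and let $v$ be a vertex of least height in $M$. By Lemma 3, the set $M\setminus\{v\}$ is admissible in the definition of $\alpha_{D\star v}^{h(v)}(j)$ and contributes the same value.

Conversely, let $v\in T_r(D)$, and let $M'$ be admissible for $\alpha_{D\star v}^{h(v)}(j)$. By Lemma 3 and $h(v)\ge r$, the set $M'\cup\{v\}$ is admissible for $\alpha_D^r(j)$ and contributes the same value. This proves (3).

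Equation (4) is Lemma 2.

Consider (5), and write $T=T_1(D)$. Both sides lie in $\{0,\dots,j\}$. It therefore suffices to show, for $1\le i\le j$, that $D$ occurs in $\mathcal S[i,j]$ if and only if the following conditions hold.

- (a) There is $M\subseteq T$ such that $lab(M)\subseteq E_j$ and $core(D-M)$ occurs in $\mathcal S[i,j-1]$.
- (b) $lab(D-T)\subseteq E[i,j-1]$.
- (c) $lab(D)\subseteq E[i,j]$.

Given an occurrence, let $M$ be the set of vertices mapped to time $t_j$. They have no outgoing arcs and are not isolated, so $M\subseteq T$. Also $lab(M)\subseteq E_j$, and $D-M$ occurs in $\mathcal S[i,j-1]$. This gives (a) and (b), and (c) is clear.

Conversely, suppose that (a), (b) and (c) hold. Add tops to $M$ until, for each type $a$, it contains exactly $\min\{lab(T)(a),E_j(a)\}$ vertices labeled $a$. By Lemma 1, condition (a) still holds for the enlarged $M$. The number of vertices of $D-M$ labeled $a$ is now

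$$\max\bigl\{lab(D)(a)-lab(T)(a),\ \ lab(D)(a)-E_j(a)\bigr\}.$$

By (b) and (c), this is at most the multiplicity of $a$ in $E[i,j-1]$. Hence $D-M$ occurs in $\mathcal S[i,j-1]$ by Lemma 2. Map $M$ injectively to events of the right types at time $t_j$. Every arc meeting $M$ goes from $D-M$ to $M$, so we obtain an occurrence of $D$. This proves (5).

To compute the table, first find the heights and the tops in $O(n^2)$ time. Set $\beta_D(0)=0$ and proceed through $j=1,\dots,\ell$. The only entry of the table of $D$ needed on the right of (3) is $\beta_D(j-1)$, in the case $core(D)=D$, and it is already known. The inclusion $iso(D)\subseteq E_j$ is tested with $cnt$ in $O(n)$ time. A running maximum over $r=n,\dots,1$ then evaluates (3) for all $r$ in $O(n)$ time. Next, (4) or (5) takes $O(n)$ time by (2). Finally, (1) gives the frequency. There are at most $n-1$ tops, so at most $n$ other tables are used. □

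*Example 1.* Let $D$ be the path $a\to b\to c$, with $E_1=\{a\}$ and $E_2=\{b,c\}$. The episode $D\star c$ consists of $a\to b$ and an isolated $c$. Although $b$ has become a top, its height is below $h(c)=2$. So (3) does not let $b$ share the time point of $c$, and we get $\beta_D(2)=0$.

Now let $D$ be $a\to b$, with $E_1=\{a,b\}$. The operation $D\star b$ discards $a$, and $\alpha_D^1(1)=1$. The discarded vertex is accounted for by the term $\gamma_{\{a\}}(0)=0$ in (5), which gives $\beta_D(1)=0$.

## 4 Algorithm to Extract All Frequent Episodes

In this section, we turn Theorem 1 into a mining algorithm. To retrieve a stored table, we must recognize an episode up to isomorphism. As in [13], we use the fact that all its subdiagrams are stored too.

A *piece* of an episode $X$ is an arc or an isolated vertex. We write $X-x$ for the result of deleting the piece $x$ alone. Every proper subdiagram of $X$ is a subdiagram of some $X-x$, since it either misses an arc or misses only isolated vertices.

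An *extension* $e$ of an episode $R$ is either an event type, or a new arc between vertices of $R$ whose addition leaves a Hasse diagram. The episode $R+e$ is obtained by adding an isolated vertex of that type, or that arc. We call the added object the *new piece*.

An isomorphism $g:R\to R'$ maps extensions to extensions, fixing the event types. It induces an isomorphism $R+e\to R'+g(e)$, also written $g$, which takes the new piece to the new piece. Every isomorphism $R+e\to R'+e'$ that takes the new piece to the new piece arises in this way.

**Definition 4.** A *dictionary* is a finite set of pairwise nonisomorphic episodes, called *records*, which contains $\emptyset$ and in which every subdiagram of a record is isomorphic to a record. An episode is *present* if it is isomorphic to a record, and *absent* otherwise. With each record $R$ on $n$ vertices we store the following data.

1. At most $n^2$ generators of its automorphism group $\mathrm{Aut}(R)$.
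2. For each extension $e$, an entry $link[R,e]$. It is *nil* if $R+e$ is absent. Otherwise it holds a pointer to a record $R'$ and an isomorphism $R+e\to R'$.

We use the following standard facts [4, 14]. For a permutation group given by generators, each of these can be computed in deterministic polynomial time:

- the orbit of an ordered pair of points, with a group element carrying the pair to each member of the orbit;
- generators of the stabilizer of an ordered pair;
- a generating set of size at most $n^2$, where $n$ is the number of points.

**Lemma 4.** *There is a constant $c_0$ such that a dictionary supports the following operations on episodes with $n\ge1$ vertices.*

1. Find$(D)$ *decides whether $D$ is present, and if so returns its record and an isomorphism onto it, in $O(n^3)$ time.*
2. *If $X$ is absent and $X-x$ is present for every piece $x$, then* Insert$(X)$ *adds $X$ as a record in $O(|\mathcal E|+n^{c_0})$ time.*

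*Proof.* For Find, build $D$ from $\emptyset$ by adding first its vertices and then its arcs, one at a time. Maintain an isomorphism $g$ from the current subdiagram $D'$ onto a record $R$. To pass to $D'+e$, read $link[R,g(e)]$. If it is nil, then $D'+e$ is absent, and hence so is $D$. Otherwise, compose $g$ with the stored isomorphism. There are $O(n^2)$ steps, each taking $O(n)$ time.

For Insert, note that all proper subdiagrams of $X$ are present, so the enlarged set has the required closure property. All links of the new record are nil, since the presence of some $X+e$ would have implied that of $X$.

For each piece $x$, call Find$(X-x)$. This yields a record $R_x$, an extension $e_x$ of it, and an isomorphism $\psi_x:X\to R_x+e_x$ taking $x$ to the new piece. For each $e$ in the orbit of $e_x$ under $\mathrm{Aut}(R_x)$, choose $g\in\mathrm{Aut}(R_x)$ with $g(e_x)=e$, and set

$$link[R_x,e]=(X,\ \psi_x^{-1}g^{-1}).$$

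No other link needs to change. Indeed, let $\theta:R+e\to X$ be an isomorphism, where $R$ is a record, and let $x$ be the image of the new piece. Then $R\cong X-x$, so $R=R_x$. The isomorphism $\psi_x\theta$ takes the new piece to the new piece, so it is induced by an automorphism of $R_x$ carrying $e$ to $e_x$. Thus $link[R,e]$ has been set.

It remains to compute $\mathrm{Aut}(X)$. Fix a piece $z$. Its stabilizer in $\mathrm{Aut}(X)$ is

$$\{\psi_z^{-1}g\,\psi_z\mid g\in\mathrm{Aut}(R_z),\ g(e_z)=e_z\}.$$

Some automorphism of $X$ carries $z$ to a piece $x$ if and only if $R_x=R_z$ and $g(e_z)=e_x$ for some $g\in\mathrm{Aut}(R_z)$. In that case, $\psi_x^{-1}g\,\psi_z$ is such an automorphism. Generators of the stabilizer, together with one such automorphism for each $x$ in the orbit of $z$, generate $\mathrm{Aut}(X)$. We reduce them to at most $n^2$ generators.

Apart from initializing the $O(|\mathcal E|+n^2)$ links of $X$, all of this takes time polynomial in $n$. □

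The algorithm FreqAll is described in Figure 1.

```
procedure FreqAll(S, k, σ, C)
/* S: event sequence, k: window width, σ: minimum frequency, C: monotone class */
scan S and build the arrays cnt and pos;
create a dictionary with the single record ∅ and its table;
Q ← a priority queue containing only ∅;
while Q is not empty do begin                        /* one round */
    remove from Q a record R of largest frequency;
    if R ≠ ∅ then output R and freq(R);
    foreach extension e of R do begin
        X ← R + e;
        if X ∈ C, X is absent, and X − x is present for every piece x then begin
            retrieve by Find the tables required by Theorem 1;
            compute the table and the frequency of X;
            if freq(X) ≥ σ then Insert(X), store its table, and add X to Q;
        end /* if */
    end /* foreach */
end /* while */
```

**Fig. 1.** The algorithm FreqAll.

**Theorem 2.** *Let $\mathcal C$ be the class of all episodes, or any monotone class with a polynomial-time membership test. The algorithm* FreqAll *outputs exactly one episode from each isomorphism class of frequent episodes in $\mathcal C$, in order of nonincreasing frequency and with polynomial delay.*

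*More precisely, it spends $O(|\mathcal E|L)$ time before the first output. After it outputs an episode with $n$ vertices, it produces the next output or halts within*

$$O\bigl((n^2+|\mathcal E|)(nL+n^{c})\bigr)$$

*time, where the constant $c$ depends only on $\mathcal C$. After $K$ outputs, it has used at most $(K+1)L^{O(1)}$ memory.*

*Proof.* When the test on $X$ succeeds, every proper subdiagram of $X$ is present. So the tables required by Theorem 1 are available, and the precondition of Insert holds. By induction, all stored tables are correct and every nonempty record is a frequent member of $\mathcal C$. Records are pairwise nonisomorphic, and each enters $Q$ exactly once. Hence all outputs are correct and none is repeated.

Call a record *finished* once its round has ended. We claim that the following holds whenever the condition of the while-loop is tested.

> If $X\in\mathcal C$ is frequent and is not isomorphic to a finished record, then $Q$ contains a record isomorphic to a subdiagram of $X$.

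Choose a minimal subdiagram $Y$ of $X$ that is not isomorphic to a finished record. If $Y=\emptyset$, then $Y$ is in $Q$. Otherwise, $Y$ is a frequent member of $\mathcal C$ by Lemma 1 and monotonicity, and each $Y-x$ is isomorphic to a finished record. Among these records, let $R$ be the one finished last. During the round of $R$, every $Y-x$ was present, and some extension $e$ gave $R+e\cong Y$. At that moment, $R+e$ either was already present or was inserted. Its record is not finished, so it is in $Q$. This proves the claim.

By the claim, no frequent member of $\mathcal C$ is missing when $Q$ becomes empty. By the claim and Lemma 1, each record removed from $Q$ is at least as frequent as every episode still to be output. The algorithm halts because there are finitely many frequent episodes up to isomorphism.

Consider the round of a record with $n\ge1$ vertices. It examines $O(n^2+|\mathcal E|)$ extensions. Each requires a membership test, $O(n^2)$ calls of Find, and at most one table computation, one Insert and one queue operation. Frequencies have $O(L)$ bits. We implement $Q$ as a binary trie on frequencies, with a list of records at each leaf, so a queue operation takes $O(L)$ time. Since $\ell,|\mathcal E|\le L$, Theorem 1 and Lemma 4 give the stated bound.

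The initialization and the round of $\emptyset$ take $O(|\mathcal E|L)$ time, and every later round produces an output. As $n\le L$, the delay is polynomial. The memory bound follows from the time bound. □

Taking $\sigma=1$ and stopping early removes the need for a threshold.

**Corollary 1.** *For a class $\mathcal C$ as in Theorem 2, one can find $K$ most frequent pairwise nonisomorphic episodes of $\mathcal C$ in $K\cdot L^{O(1)}$ time. Ties are broken arbitrarily, and episodes of frequency zero are omitted.*

We now return to elliptic episodes. For event types $a,b$ and a nonempty episode $D$, let $a\mapsto D\mapsto b$ be obtained by adding a least vertex labeled $a$ and a greatest vertex labeled $b$. When $D$ is the disjoint union of serial episodes $S_1,\dots,S_m$, this is $a\mapsto[S_1,\dots,S_m]\mapsto b$.

**Corollary 2.** *The frequent episodes $a\mapsto[S_1,\dots,S_m]\mapsto b$ with $m\ge1$, where the nonempty serial episodes $S_i$ may share event types, can be listed up to isomorphism with polynomial delay.*

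*Proof.* Fix $a$ and $b$, and put $f(D)=\mathit{freq}(a\mapsto D\mapsto b)$. In a window, let $i$ be the first index with an event of type $a$, and $j$ the last index with an event of type $b$. Then $a\mapsto D\mapsto b$ occurs in the window if and only if both indices exist, $i<j$, and $i+1\le\beta_D(j-1)$. The windows fall into at most $2\ell+1$ consecutive runs with equal contents. Hence $f(D)$ is computable from $\beta_D$ in polynomial time.

Furthermore, $f$ does not decrease on passing to a nonempty subdiagram, and $f(D)>0$ implies that $D$ has at most $L$ vertices. The proof of polynomial delay in Theorem 2 therefore applies with $f$ in place of $\mathit{freq}$. Run FreqAll in this form on the monotone class of disjoint unions of serial episodes, once for each of the $|\mathcal E|^2$ pairs $(a,b)$. The episode $a\mapsto D\mapsto b$ determines $a$, $b$ and the isomorphism class of $D$, so there are no duplicates. □

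## 5 Polynomial Space and Partially Ordered Windows

In this section, we examine the use of memory and the role of the linear time axis.

Unlike the algorithms in [7–9], FreqAll may use exponential space. When every $E_j$ is a set, as in [10], a counting argument gives polynomial space for the class of all episodes. It does not give polynomial delay or the order by frequency.

**Theorem 3.** *If every $E_j$ is a set, then all frequent episodes can be listed up to isomorphism in output-polynomial time and polynomial space.*

*Proof.* Suppose that $D$ has $m_a$ vertices labeled $a$. There are $\pi(D)=\prod_a m_a!$ ways to order the vertices within each label. With the labels taken in a fixed order, the lexicographically least adjacency matrix over these orderings gives a canonical form.

Events of one type have distinct times. So $D$ occurs in a window if and only if, for one of these orderings, the digraph obtained by adding arcs between consecutive vertices of each label is acyclic and occurs there. For such a digraph, injectivity follows from the order constraints. Its occurrence is decided by placing the vertices in topological order, each at the earliest possible event. Thus the canonical form and the frequency of $D$ are computable in $\pi(D)L^{O(1)}$ time and polynomial space.

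We now apply reverse search [2]. The parent of a nonempty canonical form $D$ is the canonical form of $D-x$, where $x$ is its first piece in a fixed order. By Lemma 1, the frequent canonical forms and $\emptyset$ form a tree of depth $O(L^2)$. The children of $R$ are among the canonical forms of the polynomially many episodes $R+e$, and $\pi(R+e)\le(L+1)\pi(R)$. A depth-first traversal therefore takes polynomial space and $\pi(R)L^{O(1)}$ time at each node $R$.

Let $N$ be the number of outputs. Let $q(m)$ be the number of unlabeled partial orders with at most $m$ elements, including the empty one. Suppose that $R$ is frequent and has $m_a$ vertices labeled $a$. Consider any episode with at most $m_a$ vertices of each label $a$ and no arc between different labels. It occurs in every window in which $R$ occurs, because that window has $m_a$ events of type $a$ at distinct times. Hence

$$N+1\ge\prod_a q(m_a).$$

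We have $q(m)\ge2$ for $m\ge1$. Counting orders with two fixed layers gives $q(m)\ge2^{\lfloor m^2/4\rfloor}/m!$. So there is an absolute constant $c_1$ with $m!\le q(m)^{c_1}$ for all $m$. It follows that $\pi(R)\le(N+1)^{c_1}$, and the total time is $(N+1)^{c_1+1}L^{O(1)}$. □

The constructibility theorem of [10] holds when a window is any parallel-free ATL-digraph $W$. There, an episode is *embedded* into $W$ if some injection into $W$ preserves its labels and arcs. Theorem 2 does not extend to that setting. Let $\mathcal C_5$ be the monotone class of episodes whose connected components have at most five vertices.

**Theorem 4.** *There is a fixed finite set of event types for which the following holds. Unless* P = NP, *no output-polynomial algorithm lists, up to isomorphism, the episodes of $\mathcal C_5$ embedded into a given parallel-free ATL-digraph.*

*Proof.* We reduce from the NP-complete satisfiability problem for CNF formulas [3], assuming at least two clauses and two variables.

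*A grid of constraints.* Form a grid graph with one row for each clause and one column for each variable, and call its vertices *cells*. We seek an assignment of bits to its edges that meets two requirements at each cell.

1. The vertical edges of the cell carry the same bit, regarded as the value of the variable of its column.
2. The right edge carries $1$ if and only if the left edge carries $1$ or this value satisfies the clause of its row. A missing left edge is read as $0$, and a missing right edge as $1$.

Such an assignment exists if and only if the formula is satisfiable.

Color the cells black and white like a chessboard. Divide the edges into four classes according to their direction and the color of their left or upper end. Each class is a matching. Order the cells row by row, and order the edges of each class by their left or upper ends. If two cells of the same color both have an edge in some class, then these edges are in the same order as the cells.

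The *kind* of a cell is the triple $(\chi,I,\rho)$. Here $\chi$ is its color, $I$ is the set of classes of its edges, and $\rho\subseteq\{0,1\}^I$ is the set of assignments meeting its requirements. The event types are all possible triples of this form, and the pairs $(d,b)$ of a class $d$ and a bit $b$. This set is finite and does not depend on the formula.

*The digraph $W$.* It has a vertex for each cell, labeled by its kind. For each edge $f$ of class $d$ and each bit $b$, it has a vertex $(f,b)$ labeled $(d,b)$. Its arcs are as follows.

- $v\to v'$, if $v$ and $v'$ are cells of the same kind and $v<v'$.
- $(f,b)\to(f',b)$, if $f$ and $f'$ are in the same class and $f<f'$.
- $v\to(f',b)$, if the cell $v$ has an edge $f$ in the class of $f'$ and $f\le f'$.

This digraph is acyclic and parallel-free. It is transitive because cells of the same kind have edges in the same classes, and these edges are ordered as the cells are.

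For a kind $(\chi,I,\rho)$ and $y\in\rho$, define a *star* as follows. Its center is labeled by the kind, and has an arc to one leaf for each $d\in I$. That leaf is labeled $(d,y(d))$ if $\chi$ is black, and $(d,1-y(d))$ if $\chi$ is white. We claim that the formula is satisfiable if and only if some disjoint union of stars with exactly $|W|$ vertices is embedded into $W$.

*Proof of the claim.* Given a valid assignment, take for each cell the star of its local assignment. Map the center to the cell, and map each leaf to the vertex with its label on the corresponding edge of that cell. The two ends of an edge have opposite colors, so they use its two different vertices. This is a bijective embedding.

Conversely, any such embedding is a bijection. Each cell $v$ receives the center of one star, which gives an assignment $y_v$ meeting the requirements at $v$. Fix a class $d$ with edges $f_1<\dots<f_p$. Each of the $2p$ cells incident with these edges has one leaf for $d$, and these leaves fill the $2p$ vertices $(f_i,b)$.

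The leaf of an end of $f_i$ is mapped to some $(f_{i'},b)$ with $i'\ge i$. Over all these leaves, the indices $i$ and the indices $i'$ have the same sum $2(1+\dots+p)$. Hence $i'=i$ in every case. So the leaves of the black end $u$ and the white end $w$ of $f_i$ occupy the two vertices of $f_i$. This means $y_u(d)\ne1-y_w(d)$, that is, $y_u(d)=y_w(d)$. The local assignments agree on every edge, which proves the claim.

*The number of outputs.* Over a fixed set of types, there is a constant number $c_2$ of connected episodes with at most five vertices, up to isomorphism. Thus at most $(|W|+1)^{c_2}$ nonisomorphic members of $\mathcal C_5$ are embedded into $W$. An output-polynomial algorithm would list them in polynomial time. Searching the list for a union of stars with $|W|$ vertices would then decide satisfiability. □

## 6 Conclusion

In this paper, we have shown that the table of any episode is computable from the tables of linearly many proper subepisodes, even when events are simultaneous. From this recurrence we have obtained the algorithm FreqAll, which lists all frequent episodes up to isomorphism with polynomial delay, using memory that grows with the output. For mining event sequences with polynomial delay, no restriction on the shape of an episode or on repeated event types is therefore needed.

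Three questions remain. The first is whether polynomial delay and polynomial space can be achieved together. The second is whether the recurrence extends to the weak arcs and simultaneous nodes of Tatti and Cule [15]. The third concerns nonisomorphic episodes that occur in exactly the same event sequences. FreqAll lists them separately, and we do not know whether one representative of each such class can be listed in output-polynomial time.
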